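# A POLYNOMIAL TIME METHOD FOR $\ell_p$-ACCRETIVE COMPLEMENTARITY PROBLEMS AND $\ell_p$-CONTRACTIONS WITH FIXED RATIONAL $p>1$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix a rational number $p>1$. Consider a nonlinear complementarity problem in $n$ variables whose operator is given by an evaluation oracle and is strongly accretive in the $\ell_p$ norm with modulus $\sigma$. We give a deterministic algorithm that locates the solution to within $\varepsilon$. Its running time is polynomial in $n$, $\log(1/\varepsilon)$, $\log(1/\sigma)$ and the logarithms of given bounds on the solution and the operator. For solvable problems that are only accretive and Lipschitzian, it reduces Mangasarian's least squares residual to $\varepsilon$ within a similar bound. It also finds an $\varepsilon$-fixed point of any $\ell_p$-nonexpansive self-map of the unit cube in time polynomial in $n$ and $\log(1/\varepsilon)$. For general $p$, such a bound was known for the number of evaluations of the map but, to our knowledge, not for the running time. The degree of the polynomial depends on $p$ and is large.

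AMS Classification: 90C33, 47H09, 68Q25

Keywords: Complementarity problem, accretive operator, contraction, cutting plane method

## SIGNIFICANCE AND EXPLANATION

Gauss-Newton methods solve a regular complementarity problem quickly once a good starting point is known. For monotone operators, cutting planes supply such a point at a cost that depends only on the logarithm of the condition number. This paper shows that the same is true when the Euclidean norm in the definition of monotonicity is replaced by an $\ell_p$ norm with fixed rational $p>1$, although the cuts are then no longer convex.

## 1. Introduction

The *nonlinear complementarity problem* $NLCP(F)$ for an operator $F:\Re^n\to\Re^n$ asks for a point $z$ with

$$z\ge 0,\qquad F(z)\ge 0,\qquad z^TF(z)=0 .$$

By a theorem of Mangasarian [1976], its solutions are the zeros of

$$G_i(z)=(F_i(z)-z_i)^2-F_i(z)|F_i(z)|-z_i|z_i|,\qquad i=1,\dots,n .$$

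Subramanian [1985] applied damped Gauss-Newton methods to $g=\frac12\|G\|_2^2$, as an alternative to fixed point methods. He studied their local convergence and suggested that some other method provide the starting point. Descent on $g$ cannot be relied on for this. For $F(z)=3z+14$ the solution is $0$, but $G(z)=14(z+5)^2+42$ near $z=-5$, so $g$ has a strict local minimum there.

We therefore ask for which nonlinear operators a small neighborhood of the solution can be reached in polynomial time. Some structure is needed, since approximating a Brouwer fixed point can take exponentially many evaluations (Hirsch, Papadimitriou & Vavasis [1989]). The classical positive answer concerns monotone operators and Euclidean contractions, where the ellipsoid method applies (Lüthi [1985], Sikorski, Tsay & Woźniakowski [1993], Huang, Khachiyan & Sikorski [1999]). For affine operators with sufficient matrices there are bounds in terms of the handicap of the matrix; see E.-Nagy & Végh [2026].

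The counterpart of monotonicity in the $\ell_p$ norm is *accretivity* (Kato [1967]). Let $j(t)=|t|^{p-1}\operatorname{sgn}t$, applied to vectors componentwise. We call $F$ *accretive* on a set $X$ if

$$(F(x)-F(y))^Tj(x-y)\ \ge\ \sigma\|x-y\|_p^p\qquad\forall x,y\in X \tag{1.1}$$

holds with $\sigma=0$, and *strongly accretive with modulus* $\sigma$ if it holds with $\sigma>0$. The accretive operators form a convex cone that contains $I-T$ for every $\ell_p$-nonexpansive map $T$. They need not be monotone. By Young's inequality, $F(x)=((p-1)x_1-px_2,\ x_2)$ is accretive, and it is monotone only for $p=2$.

For $p\ne2$ the problem has mostly been studied in the form of fixed points of contractions. If the contraction factor is $1-\sigma$, the cost of simple iteration grows like $1/\sigma$. Fearnley, Gordon, Mehta & Savani [2020] gave algorithms whose time bounds contain the factor $\log^n(1/\varepsilon)$. Chen, Li & Yannakakis [2024] showed for $p=\infty$ that polynomially many evaluations suffice. Haslebacher, Lill, Schnider & Weber [2025] extended this to every $p$. These last two methods evaluate the map at generalized centerpoints of nonconvex sets, and do not give a polynomial running time.

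We obtain a deterministic polynomial running time for each fixed rational $p>1$. Theorem 6.1 treats strongly accretive complementarity problems and solvable Lipschitzian accretive ones, given bounds on the data and on a solution. Theorem 6.2 treats contractions and nonexpansive self-maps of the cube. The cases $p=1$ and $p=\infty$ are not covered.

The difficulty is that the value $f=F(x)$ tells us only that the solution $y$ satisfies $f^Tj(x-y)\ge0$, up to a tiny margin. This may give no convex information about $y$. For $f=(1,1,1)$, the cone $\{v:f^Tj(v)\ge0\}$ contains the lines through $(1,-1,0)$, $(0,1,-1)$ and $(1,1,-2^{1/(p-1)})$. If $p\neq2$, its convex hull is all of $\Re^3$.

The inequality is, however, linear in the $n$ functions $t\mapsto j(t-y_i)$. When $p$ is an even integer these are polynomials, and one can apply cutting planes to their coefficients. We claim no novelty for that much easier case. For other $p$ the functions are singular at the unknown points $y_i$, and they span a space of infinite dimension. Our method has three ingredients.

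1. On a box of side about $\eta$ that stays away from $y$ in every coordinate, the functions are analytic. A cutting plane computation on such a *window* yields a cut of depth about $\eta$, however small $\sigma$ is (Section 3).
2. For cuts of this depth, a coarse model with $D\ll1/\eta$ parameters per coordinate is accurate enough (Section 4).
3. The coarse model needs far fewer than $1/\eta$ cuts. The windows can therefore be kept apart in every coordinate, so at most $n$ cuts are wrong. These are overcome by repetition (Section 5).

The first ingredient is a version of the "ellipsoid against hope" argument of Papadimitriou & Roughgarden [2008]. Related uses of test functions occur in Stein, Parrilo & Ozdaglar [2011] and Zhang et al. [2025]. Expanding a kernel away from its singularity is familiar from Greengard & Rokhlin [1987]. In Section 4 we use a sign selection argument of Bang [1951].

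We close with notation. The rational number $p>1$ is fixed throughout. The letter $C$ denotes positive constants that depend only on $p$ and may change from line to line. We use Hölder's inequality in the form $|u^Tj(v)|\le\|u\|_p\|v\|_p^{p-1}$. An operator is given by an oracle which, for a rational point and an integer $k$, returns its value to $k$ binary places. Running time counts bit operations and oracle calls. Tolerances and moduli lie in $(0,1)$ and are rounded down to powers of $2$. Proofs end with $\blacksquare$.

## 2. Targets and cutting planes

The algorithm uses (1.1) only for pairs that include the solution.

**2.1 Definition.** Let $\Phi:X\to\Re^n$. A point $y\in X$ is a *target* of $\Phi$ with modulus $\sigma>0$ if

$$\Phi(x)^Tj(x-y)\ge\sigma\|x-y\|_p^p\qquad\forall x\in X .$$

**2.2 Lemma.** *Let $\Phi$ be strongly accretive on $X$ with modulus $\sigma$. Suppose that $y\in X$ satisfies $\Phi_i(y)(x_i-y_i)\ge0$ for all $x\in X$ and all $i$. Then $y$ is a target of $\Phi$ with modulus $\sigma$. This applies if $\Phi(y)=0$, and also if $X\subseteq\Re^n_+$ and $y$ solves $NLCP(\Phi)$.*

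**Proof**

Since $j$ preserves signs, $\Phi(y)^Tj(x-y)\ge0$. Add this to (1.1). $\blacksquare$

Besides the polynomial solvability of linear programs, we need the method of inscribed ellipsoids (Tarasov, Khachiyan & Erlikh [1988], Khachiyan & Todd [1993]), in the following form.

**2.3 Theorem.** *There is a deterministic procedure with the following properties. Given $d$ and rational numbers $0<r\le1\le K$, it maintains a polytope, initially $[-K,K]^d$. While the polytope contains a translate of $[0,r]^d$, it proposes a rational point of the polytope, receives a rational linear inequality violated by that point, and adds the inequality. It stops after $O(d\log(2dK/r))$ proposals. Each step takes time polynomial in the encoding length of $r$ and of the current polytope.*

The proposal is the center of an inscribed ellipsoid of nearly maximal volume, and each cut reduces the maximal volume by a constant factor. The test for a cube is a linear program. The method of Vaidya [1996] has a similar bound. It will be essential that the number of proposals is nearly linear in $d$.

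## 3. A deep cut from a small window

Fix $\varepsilon\in(0,1)$. In this section and in Algorithm 5.1, a *query* is a rational point $x\in[0,1]^n$. Its *answer* is a rational vector $f$ with $\|f\|_1\le1$, of encoding length polynomial in $n$ and $\log(1/\varepsilon)$. Nothing else is assumed about the answers.

**3.1 Lemma.** *Let $W=\prod_i[\xi_i-\rho,\xi_i+\rho]\subseteq[0,1]^n$ be a rational box, $\rho>0$. Using only queries in $W$, we can compute $a,b\in\Re^n_+$ with $\sum_i(a_i+b_i)=1$ and the following property. If $y\in[0,1]^n$ satisfies $|y_i-\xi_i|\ge2\rho$ for all $i$, and $f^Tj(x-y)\ge\varepsilon$ for all the queries made, then*

$$\sum_i\big[a_i\,j(\xi_i-\rho-y_i)-b_i\,j(\xi_i+\rho-y_i)\big]\ \ge\ 0. \tag{3.2}$$

*The time is polynomial in $n$, $\log(1/\varepsilon)$ and the encoding length of $W$.*

**Proof**

Put $\tau=\varepsilon/8$ and $K=2^{\lceil p\rceil}$. Let $N$ be the least integer with $K2^{-N}\le\tau$. Identify an $n$-tuple $\pi=(\pi_1,\dots,\pi_n)$ of polynomials of degree at most $N$ with its coefficient vector in $\Re^d$, where $d=n(N+1)$.

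Run the procedure of Theorem 2.3 with $r=\tau/(N+1)$, and respond to a proposal $\bar\pi$ as follows.

- If $\bar\pi_i(-1)>2\tau$ for some $i$, return the inequality $\pi_i(-1)\le2\tau$.
- Otherwise, if $\bar\pi_i(1)<-2\tau$ for some $i$, return $\pi_i(1)\ge-2\tau$.
- Otherwise find $s_i\in[-1,1]$ with $|\bar\pi_i(s_i)|\le2\tau$ for each $i$. Query $x=\xi+\rho s$, obtain $f$, and return $\sum_if_i\pi_i(s_i)\ge3\tau$.

In the last case, either an endpoint serves as $s_i$ or $\bar\pi_i$ changes sign. Since $|\bar\pi_i'|\le KN^2$ on $[-1,1]$, bisection on a fixed dyadic grid of mesh at most $\tau/(KN^2)$ then finds $s_i$. The returned inequality is violated by $\bar\pi$ because $\|f\|_1\le1$. All returned inequalities have polynomial length, so the procedure stops in polynomial time.

Now define

$$P=\Big\{\pi\in[-K/2,K/2]^d:\ \sum_if_i\pi_i(s_i)\ge4\tau\ \text{ for every query made}\Big\}.$$

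No $\pi\in P$ satisfies $\pi_i(-1)\le\tau$ and $\pi_i(1)\ge-\tau$ for all $i$. Indeed, adding an element of $[0,r]^d$ changes each polynomial by at most $\tau$ on $[-1,1]$. For such a $\pi$, the cube $\pi+[0,r]^d$ would lie in the final polytope of the procedure.

Thus at every point of $P$, the largest of the $2n$ numbers $\pi_i(-1)$, $-\pi_i(1)$ exceeds $\tau$. By linear programming duality we can compute $a,b\ge0$ with $\sum_i(a_i+b_i)=1$ and

$$\sum_i\big[a_i\pi_i(-1)-b_i\pi_i(1)\big]\ge\tau\qquad\forall\pi\in P. \tag{3.3}$$

If $P$ is empty, any such pair $a,b$ will do.

Let $y$ be as in the statement and put $\alpha_i=\rho/(\xi_i-y_i)$, so that $|\alpha_i|\le1/2$. For $|s|\le1$,

$$j(\xi_i+\rho s-y_i)=j(\xi_i-y_i)\sum_{k\ge0}\binom{p-1}{k}\alpha_i^ks^k .$$

Cauchy's estimate on the unit disc gives $|\binom{p-1}{k}|\le2^{p-1}\le K/2$. Truncation at degree $N$ therefore gives a polynomial $\pi^y_i$ with coefficients in $[-K/2,K/2]$ and error at most $\tau$ on $[-1,1]$.

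For each query, $\sum_if_i\pi_i^y(s_i)\ge\varepsilon-\tau\ge4\tau$. Hence $\pi^y\in P$. Applying (3.3) to $\pi^y$ and using the error bound once more gives (3.2). $\blacksquare$

## 4. The choice of the window

Let $\beta=1/\lceil1/(p-1)\rceil$. Then $1/\beta$ is an integer and $0<\beta\le\min\{1,p-1\}$. Put

$$q=C_0\,n^{7+2/\beta},\qquad Q=q^{2/\beta},\qquad D=3Q^{2/\beta},\qquad\eta=\frac1{DQ}.$$

The large integer $C_0$ depends only on $p$. It is chosen last, and the constants in the estimates below do not depend on it. For any given $C$, a large enough $C_0$ ensures that for all $n\ge1$,

$$Cn^3\log q<\sqrt q,\qquad Cn^2(n/q)^\beta<1. \tag{4.1}$$

We also require $Q\ge8$ and $\eta\le\min\{1/21,6^{-p}\}$. Note that $1/\eta$ is polynomial in $n$ and does not depend on $\varepsilon$.

We use a coarse grid $\Gamma=\{0,1/D,\dots,1\}$ and a fine grid $\Theta=\{0,\eta,\dots,1\}$, which contains it. On the multiples of $\eta$ in $[-1,1]$ we replace $j$ by an odd rational table $\hat\jmath$ such that $|\hat\jmath-j|\le\eta^2$ and each increment of $\hat\jmath$ is between half and twice that of $j$. Rounding to $O(\log q)$ binary places achieves this, since the increments of $j$ are at least $\min\{1,p-1\}\,\eta^{\max\{1,p-1\}}$. In particular $\hat\jmath$ is increasing and $|j|/2\le|\hat\jmath|\le2|j|$.

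For a measurable set $U\subseteq[-1,1]$ we have $\int_Uj'\le C|U|^\beta$. For $p\ge2$ this holds because $j'$ is bounded. For $p<2$ the integral is largest when $U$ is an interval centered at $0$. Hence, for $S\subseteq\Theta\setminus\{1\}$ and $\gamma\in\Gamma$,

$$\sum_{t\in S}\big[\hat\jmath(t+\eta-\gamma)-\hat\jmath(t-\gamma)\big]\le C(\eta|S|)^\beta. \tag{4.2}$$

In particular $j$ and $\hat\jmath$ are Hölder continuous with exponent $\beta$.

Let $\varphi_\gamma(y)=\max\{0,1-D|y-\gamma|\}$, $\gamma\in\Gamma$, be the weights of linear interpolation on the coarse grid.

**4.3 Lemma.** *There is an integer $C_1$, depending only on $p$, such that the function*

$$E(t,\gamma)=\frac{C_1Q^{-2}}{1+D|t-\gamma|}$$

*satisfies, for all $t\in\Theta$ and $y\in[0,1]$,*

$$\Big|j(t-y)-\sum_\gamma\varphi_\gamma(y)\hat\jmath(t-\gamma)\Big|+\eta^2\le\sum_\gamma\varphi_\gamma(y)E(t,\gamma).$$

**Proof**

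Take a cell of the coarse grid containing $y$, and let $\Delta$ be its distance from $t$. Both endpoints $\gamma$ of the cell satisfy $1+D|t-\gamma|\le2+D\Delta$.

Consider the error of linear interpolation of $j(t-\cdot)$ on this cell. If $D\Delta\le1$, it is at most $CD^{-\beta}$ by Hölder continuity. If $D\Delta>1$, we use $|j''(u)|\le C|u|^{\beta-2}$ for $0<|u|\le1$ to bound it by

$$CD^{-2}\Delta^{\beta-2}\le CD^{-\beta}/(D\Delta).$$

Since $D^{-\beta}\le Q^{-2}$, the error is at most $CQ^{-2}/(2+D\Delta)$ in both cases. The rounding of the table and the term $\eta^2$ together add at most $2\eta^2\le2Q^{-2}/(2+D\Delta)$. $\blacksquare$

We take $C_0$ so large that $E\le1$.

A *profile* is an array $\nu=(\nu_{i\gamma})$ with $1\le i\le n$ and $\gamma\in\Gamma$. We regard its $i^{th}$ row as a mass distribution on $\Gamma$ and put

$$h_i^\nu(t)=\sum_\gamma\nu_{i\gamma}\hat\jmath(t-\gamma),\qquad e_i^\nu(t)=\sum_\gamma\nu_{i\gamma}E(t,\gamma)\qquad(t\in\Theta).$$

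A point $y\in[0,1]^n$ has the profile $\nu^y_{i\gamma}=\varphi_\gamma(y_i)$.

**4.4 Definition.** A *hypothesis* is one of the $2n$ statements "$y_i\in[0,1/3]$" and "$y_i\in[2/3,1]$". For a hypothesis $m$ about coordinate $i$, let $V_m$ be the polytope of profiles $\nu\ge0$ such that

- every row has total mass at most $2$, and
- row $i$ has mass at least $1$ in the interval named by $m$ and at most $\eta$ outside it.

Since $3$ divides $D$, we have $\nu^y\in V_m$ whenever $y$ satisfies $m$.

The next lemma mixes one profile for each hypothesis. Because these profiles disagree in every coordinate, we can move the zeros of the mixture off prescribed small sets.

**4.5 Lemma.** *Let a rational profile $\nu^m\in V_m$ be given for each hypothesis $m$. Let $S_1,\dots,S_n\subseteq\Theta$ satisfy $|S_i|\le D\sqrt q$. In polynomial time we can find weights $w_m>0$ and points $t_i\in\Theta\setminus S_i$ with $\eta\le t_i\le1-2\eta$, such that $\mu=\sum_mw_m\nu^m$ satisfies*

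$$(h_i^\mu+e_i^\mu)(t_i-\eta)\ \le\ 0\ \le\ (h_i^\mu-e_i^\mu)(t_i+2\eta),\qquad i=1,\dots,n. \tag{4.6}$$

**Proof**

*Step 1: the zeros of a mixture.* Let $w\in[1/2,3/2]^{2n}$ and $\mu=\sum_m w_m\nu^m$. Each row of $\mu$ has mass at least $1/2$ in each of $[0,1/3]$ and $[2/3,1]$. Any cell $[t,t+\eta]$ is at distance at least $1/7$ from one of these intervals. Also $j'(u)$ is bounded below by a positive constant for $1/7\le|u|\le1$. Hence there is a rational $c_0>0$, depending only on $p$, with

$$h_i^\mu(t+\eta)-h_i^\mu(t)\ge c_0\eta\qquad\forall t\in\Theta\setminus\{1\}. \tag{4.7}$$

Moreover $h_i^\mu(0)<0<h_i^\mu(1)$. So there is a unique $t_i(w)\in\Theta\setminus\{1\}$ with

$$h_i^\mu(t_i(w))\le0<h_i^\mu(t_i(w)+\eta).$$

*Step 2: the points to be avoided.* Put $\bar e_i=\frac32\sum_me_i^{\nu^m}$, so that $e_i^\mu\le\bar e_i$. For each $\gamma$,

$$\sum_{t\in\Theta}E(t,\gamma)\le2C_1Q^{-2}\sum_{k=0}^{DQ}\frac1{1+k/Q}\le CQ^{-1}\log q .$$

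Thus $\sum_t\bar e_i(t)\le CnQ^{-1}\log q$. The number of points $t$ with $\bar e_i(t)>c_0\eta$ is therefore at most $CnD\log q\le D\sqrt q$.

Let $S_i'\subseteq\Theta\setminus\{1\}$ consist of $S_i\setminus\{1\}$, the points $0$ and $1-\eta$, and all remaining $t$ for which $\bar e_i(t-\eta)$ or $\bar e_i(t+2\eta)$ exceeds $c_0\eta$. Then $|S_i'|\le4D\sqrt q$, and so

$$(\eta|S_i'|)^\beta\le(4\sqrt q/Q)^\beta\le4q^{-3/2}. \tag{4.8}$$

By (4.7), it suffices to find $w$ with $t_i(w)\notin S_i'$ for all $i$.

*Step 3: a direction that moves every zero.* Let $t_i^0=t_i(1,\dots,1)$, and define $u^i\in\Re^{2n}$ by $u^i_m=h_i^{\nu^m}(t_i^0)$. Then $\|u^i\|_\infty\le4$.

If $t_i^0\ge1/2$, the component of $u^i$ for the hypothesis "$y_i\in[0,1/3]$" is at least $\frac12 6^{1-p}-2\eta\ge6^{-p}$. If $t_i^0<1/2$, the component for "$y_i\in[2/3,1]$" is at most $-6^{-p}$. In either case $\|u^i\|_2\ge6^{-p}$.

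Following Bang [1951], consider $v=\sum_i\theta_iu^i$ with signs $\theta_i=\pm1$. If $\theta_iv^Tu^i<\|u^i\|_2^2/2$, then reversing $\theta_i$ increases $\|v\|_2^2$ by more than $2\|u^i\|_2^2$. Since $\|v\|_\infty\le4n$, at most $Cn^3$ reversals lead to a vector $v$ with

$$|v^Tu^i|\ge6^{-2p}/2\qquad\forall i.$$

Put $w_m(s)=1+sv_m/(8n)$ for $0\le s\le1/q$. These weights lie in $[1/2,3/2]$. The corresponding function $h_i^\mu$ equals $A_i+sB_i$, where

$$A_i=\sum_mh_i^{\nu^m},\qquad B_i=\frac1{8n}\sum_mv_mh_i^{\nu^m}.$$

With $c_1=6^{-2p}/32$ we have

$$|B_i(t_i^0)|\ge2c_1/n,\qquad|B_i|\le4n,\qquad|B_i(t)-B_i(t')|\le Cn|t-t'|^\beta .$$

*Step 4: some value of $s$ succeeds.* Suppose that $t=t_i(w(s))$ for some $s\in[0,1/q]$. Then $A_i(t)\le4n/q$ and $A_i(t+\eta)>-4n/q$. Applying (4.7) to $A_i$ gives

$$|t-t_i^0|\le\eta+\frac{4n}{c_0q}\le\frac{Cn}{q}.$$

By the second inequality in (4.1), it follows that $|B_i(t)|\ge c_1/n$.

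Each $h_i^{\nu^m}$ is nondecreasing and $w_m(s)\le3/2$. So every $s$ with $t_i(w(s))=t$ satisfies

$$-\tfrac32\big[A_i(t+\eta)-A_i(t)\big]<A_i(t)+sB_i(t)\le0 .$$

The set of such $s$ therefore has measure at most $Cn[A_i(t+\eta)-A_i(t)]$.

Sum this bound over $t\in S_i'$ and over $i$. Each row of $\sum_m\nu^m$ has mass at most $4n$. By (4.2) and (4.8), the set of $s\in[0,1/q]$ for which some $t_i(w(s))$ lies in $S_i'$ has measure at most $Cn^3q^{-3/2}$. This is less than $1/q$ by (4.1).

Finally, the rational numbers $-A_i(t)/B_i(t)$ with $B_i(t)\ne0$ divide $[0,1/q]$ into polynomially many open intervals. On each of them all the $t_i(w(s))$ are constant. Testing their midpoints yields a suitable $s$. $\blacksquare$

## 5. The algorithm

We first show how to refute a single hypothesis. A *copy* will mean a run of the procedure of Theorem 2.3 in the space of profiles, with

$$d=n(D+1),\qquad K=2,\qquad r=\eta^3 .$$

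A copy keeps its current proposal until it receives an inequality.

### 5.1 Refutation Algorithm

(1) Start one copy for each hypothesis. Whenever a copy stops, replace it with a new one. As soon as $n+1$ copies for the same hypothesis have stopped, output that hypothesis and terminate.

(2) While the proposal $\nu^m$ of some copy lies outside $V_m$, give that copy a violated defining inequality of $V_m$.

(3) Let $S_i$ be the set of points of $\Theta$ at distance less than $6\eta$ from a previously chosen $t_i$. Choose new points $t_1,\dots,t_n$ by Lemma 4.5.

(4) Apply Lemma 3.1 to the window $\prod_i[t_i-\eta,t_i+2\eta]$ to obtain $a,b$. Define the linear function

$$L(\nu)=\sum_i\big[a_i(h_i^\nu+e_i^\nu)(t_i-\eta)-b_i(h_i^\nu-e_i^\nu)(t_i+2\eta)\big].$$

(5) Give the inequality $L(\nu)\ge\eta^2/2$ to exactly one copy whose proposal satisfies $L(\nu^m)\le0$. Go to (2).

**5.2 Theorem.** *Algorithm 5.1 is well defined and terminates in time polynomial in $n$ and $\log(1/\varepsilon)$. Suppose that $y\in[0,1]^n$ satisfies*

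$$f^Tj(x-y)\ge\varepsilon\quad\text{for every query $x$ with }\min_i|x_i-y_i|\ge\eta. \tag{5.3}$$

*Then the hypothesis that is output is false for $y$.*

**Proof**

Call one execution of steps (3)–(5) a *round*. At most $2n(n+1)$ copies are used, and each receives at most $CnD\log q$ inequalities. So at any stage the number of completed rounds is at most $Cn^3D\log q$. Each round adds at most $11$ points to $S_i$. By (4.1) we always have $|S_i|\le D\sqrt q$, and Lemma 4.5 applies.

By (4.6), $\sum_mw_mL(\nu^m)=L(\mu)\le0$. Hence the copy required in step (5) exists.

The windows have their vertices on the fine grid. The encoding length of $a,b$, and so of every inequality given to a copy, is therefore bounded by a fixed polynomial in $n$ and $\log(1/\varepsilon)$. The bound on the running time follows.

Now let $y$ satisfy (5.3). The window of a round has center $\xi_i=t_i+\eta/2$ and radius $\rho=3\eta/2$. Call the round *spoiled* if $|y_i-\xi_i|<3\eta$ for some $i$. For each $i$, the values of $\xi_i$ in different rounds are at least $6\eta$ apart. So each coordinate spoils at most one round, and at most $n$ rounds are spoiled.

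Consider a round that is not spoiled. All its queries satisfy $\min_i|x_i-y_i|\ge\rho\ge\eta$, so (5.3) and Lemma 3.1 give (3.2). By Lemma 4.3,

$$(h_i^{\nu^y}+e_i^{\nu^y})(t)\ge j(t-y_i)+\eta^2,\qquad(h_i^{\nu^y}-e_i^{\nu^y})(t)\le j(t-y_i)-\eta^2 .$$

Hence $L(\nu^y)\ge\eta^2$. The absolute values of the coefficients of $L$ sum to at most $3(D+1)$, and $3(D+1)r\le\eta^2/2$ because $Q\ge8$. Thus $L\ge\eta^2/2$ on the whole cube $\nu^y+[0,r]^d$.

Suppose that $y$ satisfies hypothesis $m$. Since $(D+1)r\le\eta$, the same cube lies in $V_m$, which is contained in $[-2,2]^d$. A copy for $m$ can therefore stop only after it has received the inequality of a spoiled round. Each such inequality goes to just one copy. So at most $n$ copies for $m$ stop, and $m$ is not output. $\blacksquare$

Since $j$ is homogeneous, the coordinates can be rescaled separately. This lets us repeat the refutation on ever smaller boxes, and gives our main result.

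**5.4 Theorem.** *Fix a rational $p>1$. Let $\Phi:[0,R]^n\to\Re^n$ satisfy $\|\Phi(x)\|_1\le B$ for all $x$, where $R,B\ge1$ are integers. Suppose that $\Phi$ has a target $y$ with modulus $\sigma$. Given $R,B,\sigma,\delta$ and an oracle for $\Phi$, a deterministic algorithm finds $x\in[0,R]^n$ with $\|x-y\|_\infty\le\delta$ in time polynomial in $n$ and $\log(BR/(\sigma\delta))$.*

**Proof**

The operator $x\mapsto\Phi(Rx)/B$ has the target $y/R$ with modulus $\sigma/B$. We may therefore assume that $R=B=1$.

Write $\eta(n)$ for the mesh of Section 4 in dimension $n$. It decreases as $n$ increases. Let $\varepsilon$, and then $\delta'$, be the largest powers of $2$ such that

$$3\varepsilon\le\sigma(\eta(n)\delta)^p,\qquad\delta'\le\delta,\qquad(\delta')^{p-1}\le\varepsilon .$$

We maintain a box $\prod_i[l_i,l_i+R_i]$ containing $y$, initially the unit cube. If all $R_i\le\delta$, we output $l$.

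Otherwise let $I=\{i:R_i>\delta'\}$ and run Algorithm 5.1 on $[0,1]^I$. Given a query $\tilde x$, put $x_i=l_i+R_i\tilde x_i$ for $i\in I$ and $x_i=l_i$ for $i\notin I$. Answer with a rational vector $f$ such that

$$\|f\|_1\le1,\qquad\sum_{i\in I}|f_i-R_i^{p-1}\Phi_i(x)|\le\varepsilon .$$

Such an $f$ is obtained by approximating to within $\varepsilon/2$ and dividing by $1+\varepsilon/2$.

Let $\tilde y_i=(y_i-l_i)/R_i$ for $i\in I$. We verify (5.3) for $\tilde y$. Suppose that $|\tilde x_i-\tilde y_i|\ge\eta(|I|)$ for all $i\in I$. Some $i\in I$ has $R_i>\delta$, so $\|x-y\|_p\ge\eta(n)\delta$. Therefore $\Phi(x)^Tj(x-y)\ge3\varepsilon$.

The coordinates outside $I$ contribute at most $(\delta')^{p-1}\le\varepsilon$ to this sum. For $i\in I$ we have $j(x_i-y_i)=R_i^{p-1}j(\tilde x_i-\tilde y_i)$. Hence

$$f^Tj(\tilde x-\tilde y)\ge3\varepsilon-\varepsilon-\varepsilon=\varepsilon .$$

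By Theorem 5.2 the output hypothesis is false for $\tilde y$. So we may remove an outer third of one side of the box without losing $y$. That side had length greater than $\delta'$. The process therefore ends after at most $n(1+\log_{3/2}(1/\delta'))$ runs. The boxes have polynomial encoding length, and $\log(1/\varepsilon)$ and $\log(1/\delta')$ are $O(\log(n/(\sigma\delta)))$. The total time is thus polynomial. $\blacksquare$

## 6. Complementarity problems and fixed points

**6.1 Theorem.** *Fix a rational $p>1$, and let integers $R,B\ge1$ be given. Assume that $NLCP(F)$ has a solution $z^*$ with $\|z^*\|_p\le R$, and that $\|F(x)\|_1\le B$ on $X=[0,3R]^n$.*

(1) *If $F$ is strongly accretive on $X$ with a given modulus $\sigma$, then a point $z\ge0$ with $\|z-z^*\|_\infty\le\varepsilon$ can be computed deterministically in time polynomial in $n$ and $\log(BR/(\sigma\varepsilon))$.*

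(2) *If $F$ is accretive on $X$ and $\|F(x)-F(x')\|_\infty\le B\|x-x'\|_\infty$ there, then a point $z\ge0$ with*

$$\|\min\{z,F(z)\}\|_\infty\le\varepsilon\qquad\text{and}\qquad g(z)\le\varepsilon$$

*can be computed deterministically in time polynomial in $n$ and $\log(BR/\varepsilon)$.*

**Proof**

Part (1) follows from Lemma 2.2 and Theorem 5.4.

For part (2) we use Tikhonov regularization. Let $\sigma$ be the largest power of $2$ not exceeding $\varepsilon/(3n(B+3R)^2)$, and put $\Phi(x)=F(x)+\sigma x$. On $X$ this operator is strongly accretive with modulus $\sigma$, and $\|\Phi\|_1\le B+3nR$.

By Brouwer's theorem, some $y\in X$ equals the projection of $y-\Phi(y)$ on $X$. Then $\Phi_i(y)(x_i-y_i)\ge0$ for all $x\in X$ and all $i$. By Lemma 2.2, $y$ is a target of $\Phi$.

We have $\Phi(y)^Tj(y-z^*)\le0$ and $F(z^*)^Tj(y-z^*)\ge0$. Since $F$ is accretive, it follows that $y^Tj(y-z^*)\le0$. Therefore

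$$\|y-z^*\|_p^p\le-z^{*T}j(y-z^*)\le R\,\|y-z^*\|_p^{p-1},$$

and $\|y\|_p\le2R$. No upper bound of $X$ is active at $y$, so $\min\{y,\Phi(y)\}=0$.

Use Theorem 5.4 to find $z\in X$ with $\|z-y\|_\infty\le\sigma$. Then $\|F(z)-\Phi(y)\|_\infty\le(B+2R)\sigma$, and hence

$$\|\min\{z,F(z)\}\|_\infty\le(B+2R)\sigma\le\varepsilon .$$

For $z\ge0$ we have $G_i(z)=-2z_iF_i(z)+2\min\{0,F_i(z)\}^2$. Thus

$$|G_i(z)|\le4(B+3R)\,|\min\{z_i,F_i(z)\}|,$$

which gives $g(z)\le8n(B+3R)^4\sigma^2\le\varepsilon$. $\blacksquare$

**6.2 Theorem.** *Fix a rational $p>1$, and let $T:[0,1]^n\to[0,1]^n$ be given by an oracle.*

(1) *If $\|T(x)-T(x')\|_p\le(1-\sigma)\|x-x'\|_p$ for all $x,x'$, with $\sigma$ given, then a point within $\ell_p$ distance $\varepsilon$ of the fixed point can be computed deterministically in time polynomial in $n$ and $\log(1/(\sigma\varepsilon))$.*

(2) *If $T$ is $\ell_p$-nonexpansive, then a point $x$ with $\|x-T(x)\|_p\le\varepsilon$ can be computed deterministically in time polynomial in $n$ and $\log(1/\varepsilon)$.*

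**Proof**

In case (1), Hölder's inequality shows that $\Phi=I-T$ is strongly accretive with modulus $\sigma$. Also $\|\Phi\|_1\le n$. The fixed point is a target by Lemma 2.2, and we apply Theorem 5.4 with $\delta=\varepsilon/n$.

In case (2), apply part (1) to $(1-\sigma)T$ with $\sigma=\varepsilon/(2n)$ and accuracy $\varepsilon/4$. The fixed point $y$ of this map satisfies $\|y-T(y)\|_p=\sigma\|T(y)\|_p\le\varepsilon/2$. Hence

$$\|x-T(x)\|_p\le2\|x-y\|_p+\varepsilon/2\le\varepsilon.\qquad\blacksquare$$

### 6.3 Remarks

1. In Theorem 6.1(1), suppose also that $z^*+F(z^*)>0$ and that $\nabla F$ exists and is Lipschitzian near $z^*$. Strong accretivity gives $j(v)^T\nabla F(z^*)v>0$ for $v\ne0$, so $\nabla F(z^*)$ is a P-matrix. By Mangasarian [1976], $\nabla G(z^*)$ is then nonsingular. The undamped Gauss-Newton iteration therefore converges quadratically from a ball of some radius $\rho_*$ about $z^*$. Theorem 6.1 reaches that ball at a cost that depends on $\rho_*$ only through a polynomial in $\log(1/\rho_*)$.

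2. Theorem 5.4 requires neither continuity nor accretivity between arbitrary pairs of points. Only boundedness and Definition 2.1 are used.

3. These results concern complexity, and we do not propose the algorithm for practical use. We have not optimized the exponents. Even for $p\ge2$ our coarse grid has order $n^{36}$ points, and the degree of the time bound tends to infinity as $p\downarrow1$.

4. The assumption $p>1$ gives the slope bound (4.7). It also makes the mean interpolation error in Lemma 4.3 of smaller order than $1/D$, which leaves room for $\eta$ between the two. Both facts fail for $p=1$. For $p=\infty$ the inequality defining accretivity is no longer a sum over coordinates. These two cases contain the ARRIVAL problem (Haslebacher [2025]) and simple stochastic games (Condon [1992]) respectively, and we make no claim about them.
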